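# Shape Constraints in Deconvolution: Detection Boundaries for Isolated Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the multiscale confidence statements of Schmidt-Hieber, Munk and Dümbgen can be improved. The error density is known and bounded, its Fourier transform decays like $|s|^{-r}$ with $r\ge1$, and the derivative of the transform decays one order faster. For sign conditions on a derivative of integer order, their detection rate cannot be improved in the worst case, not even in the logarithmic factor. For a narrow feature on a low background it can be far from optimal, because densities are nonnegative. For every convex local shape hypothesis and every fixed compactly supported profile violating it, we determine the smallest detectable mass up to constants. The answer depends on the first order $k$ at which the moments of the profile cannot be matched within the hypothesis. Nothing is gained if $r<k+\frac12$, the square root of a logarithm is gained if $r=k+\frac12$, and a power is gained if $r>k+\frac12$. In the last case we also find the exact asymptotic power envelope for a single interval, for nondegenerate profiles on a locally flat background.

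## 1. Introduction

Consider independent observations
$$Y_i=X_i+\epsilon_i,\qquad i=1,\dots,n,$$
where $X_i$ has an unknown distribution $\mu$ and the independent error $\epsilon_i$ has a known density $f_\epsilon$. We write $f$ for the density of $\mu$ when it exists.

Schmidt-Hieber, Munk and Dümbgen [19], henceforth SMD, construct simultaneous statements such as "$D^mf$ is positive somewhere on $[t,t+h]$". If the Fourier transform of $f_\epsilon$ decays like $|s|^{-r}$, their Theorem 4 and Corollary 1 guarantee detection once
$$D^mf\gtrsim(\log n/n)^{1/2}\,h^{-m-r-1/2}\quad\text{on }[t,t+h].\tag{1.1}$$
They interpret $m+r$ as the sum of two degrees of ill-posedness, one from the constraint and one from the error. Writing the signal as $h^\beta$, they distinguish the regimes $\beta>0$, $\beta=0$ and $-m-r-\frac12<\beta<0$. The first is compared with known estimation rates. The third, which contains narrow peaks, is left without a benchmark.

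We supply the benchmark. Condition (1.1) cannot be relaxed in the worst case. However, for features that rise above a bounded background and are narrower than the usual resolution limit, the addition rule fails once $r$ exceeds a threshold set by a moment problem.

### 1.1. Example: a narrow peak under Gamma errors

Let the errors be Gamma distributed with shape $r$. Suppose that $f$ has a peak of mass $M$ in an interval of length $h$, on a background bounded by one. We want to certify that $f$ increases somewhere in this interval.

Rescale the interval to $[0,1]$ and put $\phi(u)=u(1-u)^2/3$ and
$$P(u)=-\phi'(u)=(u-\tfrac13)(1-u).\tag{1.2}$$
If $f$ is nonincreasing on $[0,1]$, then $\int_0^1Pf\le0$. SMD use statistics of this kind, with kernels that vanish outside the interval.

The parabola (1.2) is negative outside $[0,1]$, and $f\ge0$. We may therefore continue it beyond the interval and cut it off smoothly at any distance $L\gg h$, and the inequality remains valid. The estimate of the resulting integral has standard deviation of order at most $n^{-1/2}(L/h)^2L^{1/2-r}$. This *decreases* with $L$ if $r>5/2$. The background costs a term of order $L(L/h)^2$. The two terms balance at $L=n^{-1/(2r+1)}$, and the peak is then found if $M\gtrsim L^3/h^2$.

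For a peak of fixed mass and $r>5/2$, the attainable length is thus $n^{-3/(4r+2)}$, whereas (1.1) gives $n^{-1/(2r-1)}$ up to a logarithm. We prove that the new rate is optimal.

### 1.2. Moments and ill-posedness

In general, the degree two in this example is replaced by the first order $k$ at which the moments of the feature differ from those of every distribution satisfying the hypothesis. On a bounded background and below the resolution limit, the exponent $r+\frac12$ is then replaced by
$$\min\big(r+\tfrac12,\ k+1\big),$$
with a logarithmic correction when the two coincide.

For a strict sign condition on a derivative throughout an isolated interval, the relevant order is $k=2$ for increase, decrease and concavity, but $k=4$ for convexity. For singling out one of $K$ close, sharp peaks it is $k=2K$. Since always $k\ge2$, there is no gain for exponential or Laplace errors.

### 1.3. Related work

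Multiscale inference on shape and its lower bounds go back to Dümbgen and Spokoiny [7] and Dümbgen and Walther [8]. In deconvolution, Meister [16] tests monotonicity on one interval. Eckle, Bissantz and Dette [9] extend the approach of SMD to several dimensions. Proksch, Werner and Munk [18] treat inverse regression and match the power of a single-scale oracle scan. The multiscale methods [9, 18, 19] probe $f$ with functions supported in the region under test.

That nonnegativity produces super-resolution, through polynomial certificates, is known for sparse signals [4, 6, 17]. Moment comparisons also govern the rates in finite mixtures [2, 12, 13, 21]. Kulaitis, Munk and Werner [15] obtain the rate $n^{-1/4}$ for distinguishing one point source from two, allowing a known constant background. Wang, Chai and Gao [20] find a term $n^{-1/4}$ in the length of confidence intervals for the main atom under Gaussian errors.

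Our boundary connects such parametric rates with (1.1). To our knowledge, the intermediate rates, the transition at $r=k+\frac12$ and the power envelope are new. The following ideas are borrowed:

- duality for moment cones [14];
- linear tests of convex hypotheses [11];
- reading features off a confidence region [3, 5];
- Cauchy tails in deconvolution lower bounds [10];
- averaging over locations in lower bounds [7].

Section 2 contains the general boundary, Section 3 its consequences for derivatives and modes, and Section 4 the exact power. The theorems are proved in Appendix A, using lemmas from Appendix B.

*Notation.* We write $\hat\psi(s)=\int e^{-isx}\psi(x)\,dx$ and $\langle s\rangle=(1+s^2)^{1/2}$. Measures are finite and nonnegative unless called signed. The image of $\nu$ under $u\mapsto t+hu$ is $\nu_{t,h}$. The level $\alpha\in(0,\frac12)$ is fixed. Constants may depend on $f_\epsilon$, $\alpha$, the hypothesis, the profile and other fixed parameters, but not on $n,t,h,L,M$ or $\mu$.

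## 2. A general detection boundary

The following assumption is in force throughout.

**Assumption 1.** The density $f_\epsilon$ is bounded, $\hat f_\epsilon$ is continuously differentiable, and for some $r\ge1$,
$$|\hat f_\epsilon(s)|\asymp\langle s\rangle^{-r},\qquad|\hat f_\epsilon'(s)|\lesssim\langle s\rangle^{-r-1}.$$

For $r>1$ this follows from Assumption 2 of SMD.

A *shape hypothesis* is a set $\mathcal N$ of measures on $\mathbb R$ with three properties.

- (N1) It is a convex cone containing Lebesgue measure on $[0,1]$.
- (N2) Membership depends only on the restriction to $(0,1)$.
- (N3) It is closed under weak convergence.

Its version on $[t,t+h]$ is $\mathcal N_{t,h}=\{\nu_{t,h}:\nu\in\mathcal N\}$. We write $\mathcal N_c$ for the compactly supported members of $\mathcal N$.

**Example 1.** For an integer $m\ge1$ and $\varsigma=\pm1$, let $\mathcal N^{m,\varsigma}$ consist of the measures with $\varsigma D^m\nu\le0$ on $(0,1)$ in the sense of distributions. The cone $\mathcal N^\vee=\mathcal N^{1,1}+\mathcal N^{1,-1}$ is also a shape hypothesis. It contains every density that is first nonincreasing and then nondecreasing on $(0,1)$, so rejecting it certifies a mode.

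A *procedure* reports a random set of intervals $[t,t+h]$ with $t\in[0,1]$. It is *honest* if, for every $\mu$, the probability of reporting some interval with $\mu\in\mathcal N_{t,h}$ is at most $\alpha$.

A *profile* is a compactly supported probability measure $F\notin\mathcal N$. Its *index* is
$$k=\min\{j:\text{ no }\nu\in\mathcal N_c\text{ has the same moments of orders }0,\dots,j\text{ as }F\}.$$
Lemma B.1 shows that $2\le k<\infty$. A polynomial $P$ is a *certificate* if $\int P\,d\nu\le0$ for all $\nu\in\mathcal N_c$. A certificate with $\int P\,dF>0$ has degree at least $k$.

Let $\xi$ be a noise level, either $n^{-1/2}$ or $(\log n/n)^{1/2}$. The class $\mathcal A(t,h,L,M)$ consists of all distributions
$$\mu=MF_{t,h}+\rho,\qquad\rho\ge0,\qquad\rho([t-L,t+L])\le\xi L^{1/2-r}.\tag{2.1}$$
No smoothness is required of the background $\rho$. A background with density at most $B$ satisfies (2.1) with
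$$L=(\xi/2B)^{2/(2r+1)},\tag{2.2}$$
the usual resolution limit. For $L\ge2h$ define
$$V=V(h,L)=h^{-k}\Big(\int_h^Lx^{2r-2k-2}dx\Big)^{-1/2}\asymp
\begin{cases}
h^{1/2-r},&r<k+\frac12,\\[2pt]
h^{1/2-r}\,(\log(L/h))^{-1/2},&r=k+\frac12,\\[2pt]
h^{1/2-r}\,(h/L)^{r-k-1/2},&r>k+\frac12.
\end{cases}\tag{2.3}$$

The next two theorems identify $\xi V$ as the smallest detectable mass. For comparison, (1.1) corresponds to the mass $\xi h^{1/2-r}$.

**Theorem 1 (upper bound).** *Let $F$ be a profile of index $k$ for a shape hypothesis $\mathcal N$.*

*(i) Let $\xi=n^{-1/2}$. There is a constant $C$ such that, for $t\in[0,1]$ and $Ch\le L\le1$, some level $\alpha$ test of $\mathcal N_{t,h}$ has power at least $1-\alpha$ on $\mathcal A(t,h,L,M)$ for all $M\ge C\xi V$.*

*(ii) Let $\xi=(\log n/n)^{1/2}$ and $n\ge2$, and fix an integer $d\ge k$. There is a random set $\mathcal C_n$ of distributions, depending only on the data, $f_\epsilon$, $\alpha$ and $d$, such that $\mathbb P_\mu(\mu\in\mathcal C_n)\ge1-\alpha$ for all $\mu$. For a constant $C$, the event $\mu\in\mathcal C_n$ implies*
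$$\mathcal C_n\cap\mathcal N_{t,h}=\emptyset$$
*for all $t\in[0,1]$, $Ch\le L\le1$ and $M\ge C\xi V$ such that $\mu\in\mathcal A(t,h,L,M)$.*

Reporting the intervals with $\mathcal C_n\cap\mathcal N_{t,h}=\emptyset$ is an honest procedure, simultaneously for all shape hypotheses. It needs no knowledge of the profile or the background.

**Theorem 2 (lower bound).** *Let $F$ be a profile of index $k$ for a shape hypothesis $\mathcal N$, and let $C$ be a sufficiently large constant.*

*(i) Let $\xi=n^{-1/2}$ and $L_0=\min\{1,(8\|f_\epsilon\|_\infty)^{-1}\}$. For every $\eta>0$ there is $c>0$ with the following property. If $t\in[0,1]$, $Ch\le L\le L_0$ and $M\le\min(\frac14,c\,\xi V)$, then every level $\alpha$ test of $\mathcal N_{t,h}$ has power at most $\alpha+\eta$ at some $\mu\in\mathcal A(t,h,L,M)$.*

*(ii) Let $\xi=(\log n/n)^{1/2}$. For every $q>0$ there is $c>0$ with the following property. Let $h,L,M$ depend on $n$, with $Ch\le L\le n^{-q}$ and $M\le\min(n^{-q},c\,\xi V)$. Then for every sequence of honest procedures there are $t_n\in[0,1]$ and $\mu_n\in\mathcal A(t_n,h,L,M)$ such that*
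$$\limsup_{n\to\infty}\mathbb P_{\mu_n}\big([t_n,t_n+h]\text{ is reported}\big)\le\alpha.\tag{2.4}$$

*In both parts the background can be taken to have constant density within distance $L$ of the feature's location $t$ or $t_n$.*

We call a sequence of classes of alternatives *undetectable* if (2.4) holds in this way for every sequence of honest procedures.

**Remark 1.** For $\mathcal N^{m,\varsigma}$, Theorem 2 remains true if the level is only required for smooth densities. Indeed, dilating a member of $\mathcal N_c$ slightly about $\frac12$ and mollifying it gives smooth members that converge weakly to it. Weak convergence of $\mu$ implies convergence of $\mu*f_\epsilon$ in $L^1$. Hence the null distribution in the proof can be replaced by a smooth one.

## 3. Derivatives and modes

In Sections 3.1 and 3.2 we take $\mathcal N=\mathcal N^{m,\varsigma}$ and $\xi=(\log n/n)^{1/2}$.

### 3.1. The worst case

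If $\varsigma D^mf\ge\delta$ on an interval of length $h$, partial integration against a smooth bump gives
$$\delta h^{m+1}\lesssim1.\tag{3.1}$$
The third regime of SMD is therefore empty for $\beta<-m-1$ and large $n$. For all $\beta>-m-1$ their rate cannot be improved.

**Corollary 1.** *Let $\beta>-m-1$ and $h=c(\log n/n)^{1/(2\beta+2m+2r+1)}$, with $c$ small enough. The densities with $\varsigma D^mf\ge h^\beta$ on $[t,t+h]$ are undetectable.*

*Proof.* Apply Theorem 2(ii) with $F\propto(2+\varsigma u^m)\mathbb 1_{[0,1]}$, with $L=Ch$, and with $M$ a suitable constant times $h^{\beta+m+1}$. Then $V\asymp h^{1/2-r}$, so $M/(\xi V)$ is small when $c$ is small. ∎

### 3.2. Isolated violations

Fix $B>0$ and take $L$ from (2.2). We say that $f$ has an *isolated violation of size $\delta$* on $I=[t,t+h]$ if
$$f|_I\in C^m(I),\qquad\varsigma D^mf\ge\delta\ \text{ on }I,\qquad f\le B\ \text{ on }[t-L,t+L]\setminus I.$$
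No profile is fixed here. Put
$$k^*=\begin{cases}m+1,&m\text{ odd},\\m+2,&m\text{ even},\ \varsigma=1,\\m,&m\text{ even},\ \varsigma=-1,\end{cases}
\qquad\gamma=\min\big(r+\tfrac12,\,k^*+1\big).$$
Let $\delta_n(h)=h^{-m}(L/h)^\gamma$, divided by $\sqrt{\log(L/h)}$ if $r=k^*+\frac12$.

**Corollary 2.** *For a constant $C$ and all large $n$, the following holds.*

*(i) With probability at least $1-\alpha$, the procedure of Theorem 1(ii) with $d\ge k^*$ reports all intervals with $h\le L/C$ that carry an isolated violation of size $C\delta_n(h)$.*

*(ii) If $h\le L/C$ and $h^{m+1}\delta_n(h)\le n^{-q}$ for some $q>0$, isolated violations of size $c\,\delta_n(h)$ are undetectable for small enough $c$.*

*Proof.* With $k=k^*$ we have $\xi V\asymp h^{m+1}\delta_n(h)$. Lemma B.3 provides a certificate $P$ of degree $k^*$ such that a violation of size $\delta$ gives
$$\int_IP((x-t)/h)f(x)\,dx\ge\delta h^{m+1}.$$
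The proof of Theorem 1 therefore applies with $P_\ell=P$, $M=\delta h^{m+1}$ and $\rho=\mu|_{I^c}$. The bound $M\lesssim1$ used there is (3.1). For (ii), apply Theorem 2(ii) to the profile of index $k^*$ in Lemma B.3. ∎

For a signal $h^\beta$ with $-m-1<\beta<-m$, and $r\ne k^*+\frac12$, the shortest detectable interval thus has length of order
$$\Big(\frac{\log n}n\Big)^{\gamma/((2r+1)(\beta+m+\gamma))}.$$
This is the rate of SMD if $r<k^*+\frac12$. It is smaller by a power of $n$ if $r>k^*+\frac12$.

The gain is not an artefact of their power analysis. On a subinterval of $I$ of length $h'$, their statistic estimates a quantity of order at most $h'^{-m}\mu(I)$. Under their assumptions its standard deviation is of order $n^{-1/2}h'^{1/2-m-r}$. For $\mu(I)\asymp\xi V$ and $r>k^*+\frac12$, the ratio is $O(\sqrt{\log n}\,(h/L)^{r-k^*-1/2})$. This tends to zero when $L/h$ grows like a power of $n$.

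### 3.3. Clusters of peaks

Let $\mathcal N$ be $\mathcal N^{1,1}$, $\mathcal N^{1,-1}$ or $\mathcal N^\vee$. Let $F$ be a cluster of $K\ge1$ atoms or narrow bumps as in Lemma B.4. One peak is at $\frac12$ and the others lie sufficiently far outside $[0,1]$. The index is $2K$, and solving $\xi V\asymp M$ for $h$ gives the following.

**Corollary 3.** *Fix $M\in(0,\frac14]$ and let $\xi=n^{-1/2}$. Theorem 1(i) applies for $Ch_n\le h\le L/C$, and Theorem 2(i) for $h\le ch_n$, where $h_n$ is as follows.*

| | Bounded background, $L$ from (2.2) | Background mass $O(n^{-1/2})$, $L=L_0$ |
|---|---|---|
| $r<2K+\frac12$ | $n^{-1/(2r-1)}$ | $n^{-1/(2r-1)}$ |
| $r=2K+\frac12$ | $(n\log n)^{-1/(4K)}$ | $(n\log n)^{-1/(4K)}$ |
| $r>2K+\frac12$ | $n^{-(2K+1)/(2K(2r+1))}$ | $n^{-1/(4K)}$ |

The null distribution used in this lower bound can be taken constant on the interval. The bound therefore applies to every level $\alpha$ test for the presence of a mode there.

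## 4. Exact asymptotic power

When $r>k+\frac12$ and $h\ll L$, the problem separates into a moment problem at scale $h$ and a variational problem at scale $L$.

Call $F$ *regular* if every nonzero certificate $P$ of degree less than $k$ has $\int P\,dF<0$. This is automatic for $k=2$. For regular $F$, the index is even and the *moment gap*
$$\Gamma=\inf\Big\{\int u^k\,d(\nu-F):\ \nu\in\mathcal N_c,\ \int u^j\,d(\nu-F)=0\text{ for }j<k\Big\}$$
is positive (Lemma B.1). For a unit mass at $\frac12$ and $\mathcal N^{1,1}$, the certificate (1.2) and the uniform distribution show that $\Gamma=1/12$.

Write $\|\psi\|_{(p)}^2=(2\pi)^{-1}\int|s|^{2p}|\hat\psi(s)|^2ds$ and define
$$c_{r,k}=\sup\Big\{\frac{\zeta(0)-\int x^k\zeta(x)\,dx}{\|x^k\zeta\|_{(r)}}:\ \zeta\in C_c^\infty(\mathbb R),\ \zeta\ge0,\ \zeta\not\equiv0\Big\}.$$
For even $k$ and $r>k+\frac12$, this constant is positive and finite (Lemma B.5).

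**Theorem 3.** *Let $F$ be regular, let $r>k+\frac12$, and suppose that $|s|^r|\hat f_\epsilon(s)|\to1/A$ as $|s|\to\infty$. Fix $t\in[0,1]$ and a density $f_0\gtrsim\langle x\rangle^{-2}$ that equals $b>0$ near $t$. Put $g_0=f_0*f_\epsilon$, $L=n^{-1/(2r+1)}$ and*
$$\mu_n=MF_{t,h}+(1-M)f_0,\qquad M\to0,\quad h/L\to0,\quad Mh^k/L^{k+1}\to\tau\in(0,\infty).$$
*Among tests of $\mathcal N_{t,h}$ with uniform asymptotic level $\alpha$, the supremum of the limiting power at $\mu_n$ is*
$$\Phi\bigg(\frac{c_{r,k}\,b}{A\sqrt{g_0(t)}}\Big(\frac{\tau\Gamma}b\Big)^{\frac{2r+1}{2k+2}}-z_\alpha\bigg),\qquad z_\alpha=\Phi^{-1}(1-\alpha),$$
*whether the limit is taken as $\limsup$ or as $\liminf$.*

The hypothesis and the profile enter only through $k$ and $\Gamma$.

## 5. Discussion

The rate of SMD is optimal in the worst case, but features of high contrast can be much easier to certify. The improvement requires no assumption for validity. Isolation enters only the power.

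Our hypotheses are local, so the fractional operators of SMD are not covered. The lower bounds concern statements about a specified interval, and a global count of modes may be easier. We have not optimized the constants in $\mathcal C_n$, and we have no closed form for $c_{r,k}$.

## Appendix A. Proofs of the theorems

For real $\psi\in C_c^\infty$, define $v_\psi$ by $\hat v_\psi(s)=\hat\psi(s)/\hat f_\epsilon(-s)$, and put $T_\psi=n^{-1}\sum_iv_\psi(Y_i)$. Then
$$\mathbb E_\mu T_\psi=\int\psi\,d\mu,\qquad\mathbb E_\mu v_\psi(Y_1)^2\le\|f_\epsilon\|_\infty\|v_\psi\|_2^2.$$
Fix an integer $N>\max(k,r+1)$. Fix smooth functions $\omega_0,\dots,\omega_{N-1}$ supported in $[\frac12,1]$ with $\int x^i\omega_j=\mathbb 1\{i=j\}$ for $i,j<N$.

### Proof of Theorem 1

*Step 1: a test function.* Choose a smooth $\chi$ with $\mathbb 1_{[-1/2,1/2]}\le\chi\le\mathbb 1_{[-1,1]}$. Take $a$ and $P_\ell$ from Lemma B.1. Let $L\ge32ah$ and $|t'-t|\le h$. For each dyadic $l=2^{-i}\in[4ah,L/2]$, put
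$$\psi_l(x)=P_{2l/h}\Big(\frac{x-t}h\Big)\,\chi\Big(\frac{x-t'}l\Big).$$
The cutoff equals one for $|x-t|\le ah$ and vanishes for $|x-t|\ge2l$. By (N2), multiplying a member of $\mathcal N_{t,h}$ by this cutoff gives another member. Lemma B.1 therefore shows that every convex combination $\psi$ of the $\psi_l$ satisfies
$$\int\psi\,d\mu'\le0\ \ (\mu'\in\mathcal N_{t,h}),\qquad\int\psi\,dF_{t,h}\ge1,\qquad\operatorname{supp}\psi\subset[t-L,t+L].\tag{A.1}$$

The coefficient bounds in Lemma B.1 give $\psi_l=(l/h)^k\varphi_l((\cdot-t')/l)$, where $\varphi_l$ stays in a bounded subset of the span of $\chi,u\chi,\dots,u^k\chi$. For every $p>0$, the function $v_l=v_{\psi_l}$ therefore satisfies
$$|\hat v_l(s)|\lesssim h^{-k}l^{k+1}\langle s\rangle^r\langle ls\rangle^{-p}.$$
With $\sigma_l=h^{-k}l^{k+1/2-r}$, it follows for $l\le l'$ that
$$\Big|\int v_lv_{l'}\Big|\lesssim\sigma_l\sigma_{l'}(l/l')^{r+1/2},\qquad\|v_l\|_\infty\lesssim\sigma_ll^{-1/2},\qquad\|\psi_l\|_\infty\lesssim\sigma_ll^{r-1/2}.$$

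Take $\psi=\sum_l\lambda_l\psi_l$ with weights $\lambda_l\propto\sigma_l^{-2}$ summing to one. Then $\sum\lambda_l^2\sigma_l^2=(\sum\sigma_l^{-2})^{-1}\asymp V^2$. Geometric summation and the Cauchy–Schwarz inequality give
$$\|v_\psi\|_2\lesssim V,\qquad\|v_\psi\|_\infty\lesssim Vh^{-1/2},\qquad\|\psi\|_\infty\lesssim VL^{r-1/2}.\tag{A.2}$$
Consequently, for $\mu\in\mathcal A(t,h,L,M)$,
$$\int\psi\,d\mu\ge M-\|\psi\|_\infty\,\xi L^{1/2-r}\ge M-C'\xi V.\tag{A.3}$$

*Step 2: part (i).* Take $t'=t$ and reject if $T_\psi>(\|f_\epsilon\|_\infty/(n\alpha))^{1/2}\|v_\psi\|_2$. Chebyshev's inequality and (A.1)–(A.3) give the level and the power.

*Step 3: part (ii).* For $t'\in\{0,1/n,\dots,1\}$, let $\mathcal V_{t'}$ be the span of the functions $(x-t')^j\chi((x-t')/l)$ with $j\le d$ and dyadic $l\in[1/n,1]$. Its dimension is at most $d_n=(d+1)(1+\log_2n)$. Put $x_n=\log(2(n+1)5^{d_n}/\alpha)\asymp\log n$ and define the norm
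$$\|\psi\|_n=\sqrt{2\|f_\epsilon\|_\infty x_n/n}\;\|v_\psi\|_2+(x_n/n)\|v_\psi\|_\infty.$$
Let
$$\mathcal C_n=\Big\{\mu':\ \Big|T_\psi-\int\psi\,d\mu'\Big|\le2\|\psi\|_n\ \text{ for all }t'\text{ and all }\psi\in\mathcal V_{t'}\Big\}.$$

For fixed $\psi$, Bernstein's inequality bounds the probability of $|T_\psi-\int\psi\,d\mu|>\|\psi\|_n$ by $2e^{-x_n}$. The unit sphere of $\mathcal V_{t'}$ has a $\frac12$-net with at most $5^{d_n}$ points. The norm of a linear functional is at most twice its maximum modulus on this net. A union bound gives $\mathbb P_\mu(\mu\in\mathcal C_n)\ge1-\alpha$.

Since $r\ge1$ and $L\le1$, we have $V^{-2}\le h^{2k}\int_h^1x^{-2k}dx\le h$. Hence $C\xi V\le M\lesssim1$ forces $h\ge\max(\xi^2,1/n)$ when $C$ is large. We can thus choose a grid point with $|t'-t|\le h$. The function $\psi$ of Step 1 lies in $\mathcal V_{t'}$, and (A.2) gives $\|\psi\|_n\lesssim\xi V$.

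If both $\mu$ and $\mu'$ belong to $\mathcal C_n$, then
$$\int\psi\,d\mu'\ge\int\psi\,d\mu-4\|\psi\|_n\ge M-C''\xi V>0.$$
By (A.1), $\mu'\notin\mathcal N_{t,h}$. ∎

### Proof of Theorem 2

By the definition of $k$, some $\nu\in\mathcal N_c$ has the same moments of orders below $k$ as $F$. Take $w$, $\Delta$, $D$ and $C_1$ from Lemma B.2, and put $b=C_1Mh^kL^{-k-1}$. For $C$ large and $c$ small,
$$2bL\le\min\big(M,\ \xi L^{1/2-r}\big).$$
The second bound uses $V\lesssim h^{-k}L^{k+1/2-r}$.

In part (i) let $J=1$ and $t_1=t$. In part (ii) let $n$ be large, $J=\lfloor n^{q/2}\rfloor$ and $t_j=j/J$ for $j=1,\dots,J$. The windows $W_j=[t_j-L,t_j+L]$ are disjoint. Define $\mu_0$ on $W_j$ as
$$M\nu_{t_j,h}+\big(b-Mw(x-t_j)\big)\,dx.$$
This is a nonnegative measure, and the windows carry total mass at most $2JM\le\frac12$. Outside the windows, let $\mu_0$ be the multiple of the Cauchy density that makes the total mass one.

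Since $w$ vanishes on $[0,h]$, we have $\mu_0\in\mathcal N_{t_j,h}$ for all $j$. The distribution $\mu_j=\mu_0-M\Delta(\cdot-t_j)$ equals $MF_{t_j,h}+b\,dx$ on $W_j$. It therefore belongs to $\mathcal A(t_j,h,L,M)$.

Let $g=\mu_0*f_\epsilon$, and choose $R$ with $\mathbb P(|\epsilon_1|\le R)\ge\frac12$. For each $x$, the probability that $x-\epsilon_1$ lies in a window is at most $2JL\|f_\epsilon\|_\infty\le\frac14$. Hence $g(x)\gtrsim\langle x\rangle^{-2}$.

Put $D_j=D(\cdot-t_j)$ and $\gamma_{ij}=M^2\int D_iD_j/g$. Lemma B.2 gives $\gamma_{jj}\lesssim M^2V^{-2}\le c^2\xi^2$. For $i\ne j$, the distances $y_i=|x-t_i|$ satisfy $y_i+y_j\ge1/J$. Therefore
$$\langle x\rangle^2\lesssim(1+y_i)(1+y_j)\le(J+1)(y_i+y_j)+y_iy_j,$$
and
$$|\gamma_{ij}|\lesssim M^2\big(J\|xD\|_2\|D\|_2+\|xD\|_2^2\big)\lesssim c^2\xi^2JL.$$

Let $Z$ be the likelihood ratio of $J^{-1}\sum_j\mathbb P_{\mu_j}$ with respect to $\mathbb P_{\mu_0}$. Then
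$$\mathbb E_{\mu_0}Z^2=J^{-2}\sum_{i,j}(1+\gamma_{ij})^n.$$
In part (i), this is at most $e^{C_2c^2}$. In part (ii), it is at most
$$J^{-1}n^{C_2c^2}+\exp(C_2c^2JL\log n),$$
which tends to one if $C_2c^2\le q/4$.

Under $\mu_0$, the probability of reporting at least one of the intervals $[t_j,t_j+h]$ is at most $\alpha$. Thus
$$\frac1J\sum_j\mathbb P_{\mu_j}\big([t_j,t_j+h]\text{ is reported}\big)\le\alpha+\tfrac12\big(\mathbb E_{\mu_0}Z^2-1\big)^{1/2}.$$
Both parts follow. ∎

### Proof of Theorem 3

Write $\theta=h/L$ and $g_n=\mu_n*f_\epsilon$. Then $g_n\gtrsim\langle x\rangle^{-2}$, the density $g_0$ is continuous, and $g_n\to g_0$ uniformly. With $\Lambda$ as in Lemma B.5, the asserted power is $\Phi\big(\Lambda(\tau\Gamma)/(A\sqrt{g_0(t)})-z_\alpha\big)$. Fix $\eta>0$.

*Step 1: attainability.* By Lemma B.1 there is a certificate $P$ with leading term $-u^k$ and $\int P\,dF=\Gamma$. Let $\zeta\ge0$ belong to $C_c^\infty$, with $\zeta(0)=1$. Put
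$$\psi_n(x)=\theta^k\big(P(u)-\eta\big)\zeta(\theta u),\qquad u=(x-t)/h.$$
For large $n$, this function is at most $\theta^kP(u)$ for $u\in[0,1]$, and it is nonpositive elsewhere. Its integral is therefore nonpositive on $\mathcal N_{t,h}$.

The functions $\psi_n(t+Lx)$ converge to $-x^k\zeta(x)$ within a fixed finite-dimensional subspace of $C_c^\infty$. Hence
$$\int\psi_n\,d\mu_n=L\Big(\tau(\Gamma-\eta)-b\int x^k\zeta+o(1)\Big).$$
For $v=v_{\psi_n}$, Plancherel's theorem, Assumption 1 and $nL^{2r+1}=1$ give
$$\|v\|_2\sim\sqrt n\,LA\|x^k\zeta\|_{(r)},\qquad\|v\|_\infty\lesssim L^{-1/2}\|v\|_2,\qquad\|(x-t)v\|_2\lesssim L\|v\|_2.$$
In particular, $\int v^2g_n\sim g_0(t)\|v\|_2^2$. Reject if
$$\sqrt n\,T_{\psi_n}>z_\alpha\max\Big(\frac1n\sum_iv(Y_i)^2,\ g_0(t)\|v\|_2^2\Big)^{1/2}.$$

Along any sequence of distributions, $\mathbb Ev(Y_1)^2/\|v\|_2^2$ is bounded and $\mathbb Ev(Y_1)/\|v\|_2\to0$. Pass to a subsequence on which the first ratio converges to some $\sigma^2$. Since $nL\to\infty$, its empirical version converges in probability to $\sigma^2$. Lindeberg's theorem gives $\sqrt n(T_{\psi_n}-\mathbb ET_{\psi_n})/\|v\|_2\Rightarrow N(0,\sigma^2)$.

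The test thus has uniform asymptotic level $\alpha$. Its power at $\mu_n$ tends to
$$\Phi\bigg(\frac{\tau(\Gamma-\eta)-b\int x^k\zeta}{A\sqrt{g_0(t)}\,\|x^k\zeta\|_{(r)}}-z_\alpha\bigg).$$
Now let $\eta\to0$ and optimize over $\zeta$.

*Step 2: a nearby null distribution.* Choose $\nu\in\mathcal N_c$ that matches the moments of $F$ below order $k$, with $\Gamma'=\int u^kd(\nu-F)\le\Gamma+\eta$. Apply Lemma B.5 with $\kappa=\tau\Gamma'$ to obtain $S$, with coefficients $c_j$ and function $w$.

We need $\nu_n\in\mathcal N_c$ such that
$$(M/L)\,\theta^j\int u^jd(\nu_n-F)=c_j,\qquad j<k.$$
Since $M/L\sim\tau\theta^{-k}$, this prescribes moment differences of order $O(\theta)$. By Lemma B.1, the vector of moments of $F$ below order $k$ is interior to the convex hull of the moment vectors of finitely many members of $\mathcal N_c$. We can therefore take $\nu_n=(1-\sqrt\theta)\nu+\sqrt\theta\,\nu_n'$, where $\nu_n'$ is a convex combination of these members. The supports and masses of the $\nu_n$ are bounded, and $\int u^kd(\nu_n-F)\to\Gamma'$.

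The signed measure $(M/L)(\nu_n-F)_{0,\theta}$ has moments $c_j$ for $j<k$. Its $k$-th moment tends to $\tau\Gamma'$, and its higher absolute moments tend to zero. Hence there are $e_{nj}\to0$ such that
$$S_n=(M/L)(\nu_n-F)_{0,\theta}+w_n,\qquad w_n=w-\sum_{j<N}e_{nj}\omega_j,$$
annihilates all polynomials of degree less than $N$. Taylor's formula shows that $\hat S_n\to\hat S$ pointwise and that, uniformly in $n$,
$$|\hat S_n(s)|\lesssim\min(|s|^N,|s|^k),\qquad|\hat S_n'(s)|\lesssim\min(|s|^{N-1},|s|^k).\tag{A.4}$$

Put $\Delta_n=M(\nu_n-F)_{t,h}+w_n((\cdot-t)/L)$. Recall that $\min w>-b$ and that $w_n$ vanishes on a fixed neighborhood of zero. For large $n$, the measure $\mu_n+\Delta_n$ is therefore a probability measure in $\mathcal N_{t,h}$.

*Step 3: the power bound.* Let $D_n=\Delta_n*f_\epsilon$. Since $\hat\Delta_n(s)=Le^{-ist}\hat S_n(Ls)$, dominated convergence and (A.4) yield
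$$n\|D_n\|_2^2\to A^{-2}\|S\|_{(-r)}^2,\qquad n\|(x-t)D_n\|_2^2\lesssim L^2.$$
Moreover, $\|D_n\|_\infty\lesssim M+L\to0$.

The region $|x-t|>\sqrt L$ contributes $O(L)$ to $n\int D_n^2/g_n$. On its complement, $g_n\to g_0(t)$ and $D_n/g_n\to0$ uniformly. Under $\mu_n$, the centered variables $(D_n/g_n)(Y_i)$ therefore satisfy Lindeberg's condition, and their total variance tends to
$$\sigma^2=\|S\|_{(-r)}^2/(A^2g_0(t)).$$
The log likelihood ratio $\sum_i\log(1+(D_n/g_n)(Y_i))$ converges in law to $N(-\sigma^2/2,\sigma^2)$. By contiguity and the Neyman–Pearson lemma, the limiting power is at most $\Phi(\sigma-z_\alpha)$. Finally, use $\|S\|_{(-r)}\le\Lambda(\tau\Gamma')+\eta$ and let $\eta\to0$. ∎

## Appendix B. Technical results

**Lemma B.1.** *Let $F$ be a profile.*

*(i) Its index satisfies $2\le k<\infty$. There is $a\ge2$ with $\operatorname{supp}F\subset[-a,a]$ such that, for each $\ell\ge a$, some polynomial $P_\ell=\sum_{j\le k}p_ju^j$ satisfies*
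$$|p_j|\lesssim\ell^{k-j},\qquad\int P_\ell\,dF\ge1,\qquad\int P_\ell\,d\nu\le0\ \text{ for all }\nu\in\mathcal N\text{ supported in }[-\ell,\ell].$$

*(ii) If $F$ is regular, then $k$ is even and $\Gamma>0$. The vector of moments of $F$ below order $k$ is interior to the cone of such vectors generated by $\mathcal N_c$. Some certificate with leading term $-u^k$ has $\int P\,dF=\Gamma$.*

*Proof.* (i) Two atoms outside $[0,1]$ can match the mass and mean of $F$, so $k\ge2$. If $k$ were infinite, the method of moments would exhibit $F$ as a weak limit of members of $\mathcal N$, contradicting (N3).

The moment vectors up to order $k$ of the members of $\mathcal N_c$ form a convex cone that does not contain the vector of $F$. Weak separation gives a nonzero certificate $P$ of degree $e\le k$ with $\int P\,dF\ge0$. By (N2), all point masses outside $(0,1)$ belong to $\mathcal N$, so $P\le0$ there. Hence $e$ is even, and $P(u)\le-c|u|^e$ for $|u|\ge a$ if $a$ is large enough.

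The members of $\mathcal N$ supported in $[-a,a]$ generate a closed moment cone, by weak compactness and (N3). Strict separation gives a polynomial $Q$ of degree at most $k$ with $\int Q\,dF=1$ and $\int Q\,d\nu\le0$ for all these members. Choose $C_0$ with $Q(u)\le C_0|u|^k$ for $|u|\ge a$, and put
$$P_\ell=Q+(C_0/c)\,\ell^{k-e}P.$$
Then $P_\ell\le0$ for $a\le|u|\le\ell$. Also, the restriction of any $\nu\in\mathcal N$ to $[-a,a]$ belongs to $\mathcal N$. These two facts give the last inequality in (i), and the other two are immediate.

(ii) Regularity forces $e=k$, so $k$ is even. Then $P_\ell$ does not depend on $\ell$ and is a certificate. It has degree $k$ and a negative leading coefficient $-p$. Every $\nu$ in the definition of $\Gamma$ satisfies
$$1\le\int P_\ell\,d(F-\nu)=p\int u^kd(\nu-F),$$
so $\Gamma>0$.

If the vector of lower moments of $F$ were not interior, weak separation would contradict regularity. Consider the infimum of $\int u^kd\nu$ over $\nu\in\mathcal N_c$ with prescribed lower moments. As a function of these moments it is convex and positively homogeneous, and it is finite near the moments of $F$. A subgradient $(p_j)_{j<k}$ at that point gives the required certificate $\sum_{j<k}p_ju^j-u^k$. ∎

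**Lemma B.2.** *Let $\nu\in\mathcal N_c$ match the moments of $F$ below order $k$, and let $Ch\le L\le1$ with $C$ large. There is a smooth $w$ supported in $[L/2,L]$, with $\|w\|_\infty\le C_1h^kL^{-k-1}$, such that $\Delta=(\nu-F)_{0,h}-w$ has total mass zero and $D=\Delta*f_\epsilon$ satisfies*
$$\|D\|_2+L^{-1}\|xD\|_2\lesssim1/V.$$

*Proof.* Let $m_j=\int u^jd(\nu-F)$ and
$$w(x)=\sum_{j=k}^{N-1}m_j(h/L)^jL^{-1}\omega_j(x/L).$$
Then $\Delta$ annihilates the polynomials of degree less than $N$, and $\int|x|^Nd|\Delta|\lesssim h^kL^{N-k}$. We claim that
$$|\hat\Delta(s)|+\frac{|\hat\Delta'(s)|}L+\frac{|\hat\Delta(s)|}{L|s|}\lesssim E(s):=
\begin{cases}(h/L)^k|Ls|^{N-1},&|s|\le1/L,\\\min(1,|hs|^k),&|s|>1/L.\end{cases}$$
For $|s|\le1/L$ this is Taylor's formula. For $|s|>1/L$, treat the two parts of $\Delta$ separately. The transform of $(\nu-F)_{0,h}$ is $O(\min(1,|hs|^k))$, and its derivative is $O(h\min(1,|hs|^{k-1}))$. The function $w$ satisfies $|\hat w|+|\hat w'|/L\lesssim(h/L)^k$. This proves the claim.

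By Plancherel's theorem and Assumption 1,
$$\|D\|_2^2+L^{-2}\|xD\|_2^2\lesssim\int E(s)^2|s|^{-2r}ds\lesssim h^{2k}L^{2r-2k-1}+h^{2k}\int_h^Lx^{2r-2k-2}dx+h^{2r-1}.$$
The middle term equals $V^{-2}$. Since $L\ge2h$, it dominates the other two up to constants. ∎

**Lemma B.3.** *For $\mathcal N^{m,\varsigma}$ there is a certificate $P$ of degree $k^*$ with $\int_0^1Pf\ge\min_{[0,1]}\varsigma D^mf$ for all $f\in C^m[0,1]$. For large $R$, the profile $F\propto(R+\varsigma u^m)\mathbb 1_{[0,1]}$ has index $k^*$.*

*Proof.* Let $\phi\propto u^i(1-u)^j$ with $\int_0^1\phi=1$, where
$$(i,j)=\begin{cases}(m,m+1),&m\text{ odd},\ \varsigma=1,\\(m+1,m),&m\text{ odd},\ \varsigma=-1,\\(m+1,m+1),&m\text{ even},\ \varsigma=1,\\(m,m),&m\text{ even},\ \varsigma=-1.\end{cases}$$
Put $P=\varsigma(-1)^m\phi^{(m)}$. Partial integration gives $\int_0^1Pf=\int_0^1\phi\,\varsigma D^mf$.

The polynomial $P$ has even degree $k^*$ and a negative leading coefficient. By Rolle's theorem all its zeros lie in $[0,1]$, so $P\le0$ outside $(0,1)$. The certificate inequality follows for smooth members of $\mathcal N_c$, and then for all members by the approximation in Remark 1. In particular, the index of $F$ is at most $k^*$.

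Suppose that the index is smaller for arbitrarily large $R$. Weak separation gives nonzero certificates of degree less than $k^*$ whose integrals against $F$ are nonnegative. After normalization, a subsequence converges as $R\to\infty$ to a nonzero certificate $Q$ with $\int_0^1Q\ge0$.

For small $\eta$, the functions $1\pm\eta u^j$ with $j<m$, and $1-\eta\varsigma u^m$, belong to $\mathcal N$ when restricted to $[0,1]$. Hence
$$\int_0^1Qu^j=0\ \ (j<m),\qquad\varsigma\int_0^1Qu^m\ge0.$$
The degree of $Q$ is thus at least $m$. It is also even and less than $k^*$, hence at most $k^*-2\le m$. So the degree equals $m$, which forces $k^*=m+2$ and $\varsigma=1$. The leading coefficient $q_m$ is negative, and $q_m\int_0^1Qu^m=\int_0^1Q^2>0$. This is a contradiction. ∎

**Lemma B.4.** *Let $x_1=0,x_2,\dots,x_K$ be distinct, and let $p_i>0$ sum to one. For large $R$, the profile $F=\sum_ip_i\delta_{1/2+Rx_i}$ has index $2K$ for each of $\mathcal N^{1,1}$, $\mathcal N^{1,-1}$ and $\mathcal N^\vee$. The same holds after convolution with a sufficiently narrow, compactly supported probability density. In both cases, the moments below order $2K$ are matched by a measure that vanishes near $[0,1]$.*

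*Proof.* We use a classical fact [1]. If the matrix $(m_{i+j})_{i,j=0}^K$ is positive definite, then $m_0,\dots,m_{2K}$ are the moments of a measure with $K+1$ atoms.

Apply this to the moments of $G=\sum p_i\delta_{x_i}$, with $m_{2K}$ increased by one, and call the resulting measure $G'$. It has no atom at zero. Otherwise $G'-G$ would be supported on at most $2K$ points and have $2K$ vanishing moments, and so would be zero.

For large $R$, the image of $G'$ under $x\mapsto\frac12+Rx$ vanishes near $[0,1]$. It therefore belongs to all three hypotheses, and $k\ge2K$. Convolving both measures with the same narrow density preserves this conclusion.

Conversely, let $R$ be so large that the other atoms lie outside $[0,1]$, and put
$$P(u)=\big(\eta^2-(u-\tfrac12)^2\big)\prod_{i\ge2}(u-\tfrac12-Rx_i)^2.$$
This polynomial is nonpositive for $|u-\frac12|\ge\eta$, and its positive part has integral $O(\eta^3)$. For small $\eta$, it follows that $\int_0^yP\le0$ and $\int_y^1P\le0$ for all $y\in[0,1]$. Nonnegative monotone functions are mixtures of indicators of such intervals, so $P$ is a certificate for all three hypotheses. Finally, $\int P\,dF>0$, and this persists under narrow smoothing. Thus $k\le2K$. ∎

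**Lemma B.5.** *Let $k\ge2$ be even, $r>k+\frac12$ and $b,\kappa>0$. Then $0<c_{r,k}<\infty$, and*
$$\Lambda(\kappa):=\sup_{0\le\zeta\in C_c^\infty,\ \zeta\not\equiv0}\frac{\kappa\zeta(0)-b\int x^k\zeta}{\|x^k\zeta\|_{(r)}}=c_{r,k}\,b\,(\kappa/b)^{\frac{2r+1}{2k+2}}.$$
*For every $\eta>0$ there is a distribution of the form*
$$S(\varphi)=\kappa\frac{\varphi^{(k)}(0)}{k!}+\sum_{j<k}c_j\frac{\varphi^{(j)}(0)}{j!}+\int w\varphi,\qquad w\in C_c^\infty(\mathbb R\setminus\{0\}),\quad\min w>-b,\tag{B.1}$$
*that annihilates the polynomials of degree less than $N$ and satisfies $\|S\|_{(-r)}\le\Lambda(\kappa)+\eta$.*

*Proof.* A narrow $\zeta$ shows that $c_{r,k}>0$. Splitting the Fourier inversion integral at $|s|=1$ gives $|\psi^{(k)}(0)|/k!\le\|\psi\|_1+C\|\psi\|_{(r)}$, so $c_{r,k}<\infty$. The formula for $\Lambda$ follows by dilating $\zeta$ by the factor $(\kappa/b)^{1/(k+1)}$.

Let $\mathcal S$ be the convex set of all distributions (B.1). Let $\mathcal S_0$ consist of those that annihilate the polynomials of degree less than $N$. This set is nonempty: take $c_j=0$ and $w=-\kappa y^{-k-1}\omega_k(\cdot/y)$ with $y$ large. Its members have finite norm, since $|\hat S(s)|\lesssim\min(|s|^N,|s|^k)$. Put $\varrho=\inf_{\mathcal S_0}\|S\|_{(-r)}$. We must show that $\varrho\le\Lambda(\kappa)$, and we may assume $\varrho>0$.

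Let $H$ be the element of least norm in the closure of $\{\hat S:S\in\mathcal S_0\}$ in $L^2(|s|^{-2r}ds/2\pi)$. Put $\Psi=H|s|^{-2r}/\varrho$, so that $(2\pi)^{-1}\int|s|^{2r}|\Psi|^2=1$. The function
$$\psi_0(x)=\frac1{2\pi}\int\Big(e^{isx}-\mathbb 1\{|s|\le1\}\sum_{j<N}\frac{(isx)^j}{j!}\Big)\Psi(s)\,ds$$
is real, belongs to $C^k$ and grows at most polynomially. The projection inequality gives
$$S(\psi_0)=\frac1{2\pi}\int\overline{\hat S}\,\Psi\ge\varrho,\qquad S\in\mathcal S_0.$$

Consider the infimum of $S(\psi_0)$ over $S\in\mathcal S$ with prescribed moments of orders below $N$. This is a convex function of the moments, and it is at least $\varrho$ at zero. Its domain contains a neighborhood of zero, because small multiples of the $\omega_j$ may be added to $w$. It therefore has a subgradient at zero. Subtracting the corresponding polynomial from $\psi_0$ gives a function $\psi$ with $S(\psi)\ge\varrho$ for all $S\in\mathcal S$.

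Varying the $c_j$ and $w$ now shows that
$$\psi^{(j)}(0)=0\ \ (j<k),\qquad\psi\ge0,\qquad\kappa\frac{\psi^{(k)}(0)}{k!}-b\int\psi\ge\varrho.\tag{B.2}$$
In particular, $\psi\in L^1$ and $\psi^{(k)}(0)>0$. Away from the origin $\hat\psi=\Psi$. Hence $\psi$ belongs to the Sobolev space $H^r$, and $\|\psi\|_{(r)}=1$.

Mollification and truncation give nonnegative functions in $C_c^\infty$ that converge to $\psi$ in $H^r\cap L^1$, and hence in $C^k$. Choose a compact interval $U$ around zero on which $\psi^{(k)}>0$. From each approximant, subtract its Taylor polynomial of degree $k-1$ at zero, multiplied by a fixed cutoff that is supported in $U$ and equals one near zero.

The corrected functions still converge to $\psi$. Their derivatives of orders below $k$ vanish at zero, and eventually their $k$-th derivative is positive on $U$. Since $k$ is even, they are nonnegative. They thus have the form $x^k\zeta$ with $0\le\zeta\in C_c^\infty$. Passing to the limit and using (B.2) gives $\Lambda(\kappa)\ge\varrho$. ∎
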